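# A Staircase of Mean-Field Limits in Noisy Finite-State Games with Deep State Sharing and Polynomial Horizons

Claude

*Autonomous unpublished manuscript*

**Abstract.** Discounted stochastic games with finitely many sub-populations of $n$ players are studied. Each player observes its local state and the history of the deep state (the empirical state distribution of each sub-population). Members of a sub-population use the same strategy, which need not be continuous or Markovian. States and actions are finite, the dynamics are decoupled with positive transition probabilities, and the costs are Lipschitz. The effective horizon is $n^{\alpha+o(1)}$, where $2\alpha$ is not an integer. It is shown that every limit of exact or asymptotically exact deep Nash equilibria lies in a set $\mathcal L_\alpha$ defined from the infinite-population model. For $\alpha>1$ and under a full-dimension condition, every element of $\mathcal L_\alpha$ is a limit of asymptotically exact equilibria. The set is a step function of $\alpha$: each additional factor $n$ in the horizon lets the deep state enforce polynomial incentives of one more degree. In a two-population example with $q$ states and a unique mean-field equilibrium, the best limiting gain of exact equilibria is $\min\{\lfloor\alpha\rfloor,q\}$, up to an arbitrarily small effort cost. A variant jumps at half-integers as well.

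## I. Introduction

In many large dynamic games, the players see aggregate statistics but not each other. Mean-field games [1], [2] approximate such a situation by assuming that no individual affects the aggregate. This excludes reciprocal punishment, which a finite population may be able to use [3]. To retain finite-population effects, Arabneydi and Aghdam [4] introduced the *deep Nash equilibrium*, an index-invariant sequential equilibrium in which the empirical distribution of states is public. They expressed the transition law of this distribution through convolutions, and compared the finite- and infinite-population Bellman equations under a uniqueness assumption. Their work leads to a basic question: which behaviours can a large population sustain by watching its deep state?

For a fixed horizon and independent noise, individual influence vanishes [5]–[7], and closed-loop equilibria of nondegenerate diffusion games converge to weak mean-field equilibria [8]. Long horizons are different. Ergodic games with observed individual paths can have other limits [9]. Recent positive results concern open-loop equilibria under displacement monotonicity [10], or approximate equilibria built from the mean-field solution [11]. The folk theorems of [12]–[14] fix the number of players. Closest to our question, Sugaya and Wolitzky [15] let population size and patience grow together in repeated games. They relate cooperation to per-capita channel capacity, and show that purely collective incentives require much more severe parameter restrictions. Their players have no private dynamic states.

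Private states produce a whole sequence of thresholds. The deep state reveals how many players arrive in a state, but not where they came from. It may therefore seem unable to give different incentives to players in different states. However, a player in state $x$ knows that the others form the public histogram with one unit removed from $x$, so players in different states face slightly different convolutions. We determine the cost of exploiting this difference. A common continuation value with variance of order $n^k$ can produce the incentives given by the gradient of any polynomial of degree $k$. One with variance $o(n^{k+1})$ can produce no others in the limit. From this we derive the limit set for polynomial horizons, under the conditions stated in the abstract. To our knowledge, this hierarchy has not been identified before.

Several tools are borrowed. Promised values come from [16], transfers along tangent hyperplanes and the special role of coordinate directions from [12], [17], and their use in stochastic games from [13], [14]. Variance and curvature estimates for continuation values appear in [18], [19]. Our expansion of the convolution is of the kind used by Roos [20], and is related to moment matching in anonymous games [21].

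Section II states the problem, and Section III analyses one step of the finite game. Section IV identifies the limit set, Section V gives the example, and Section VI concludes.

## II. Problem Formulation

### A. Notation

Write $\mathbb N_k=\{1,\dots,k\}$. The set of probability measures on a space is $\mathcal P(\cdot)$, and $\delta(x)$ is the unit mass at $x$. The norms $\|\cdot\|$, $|\cdot|$ and $\|\cdot\|_\infty$ are the $\ell_1$, Euclidean and maximum norms, and $\operatorname{osc}f=\max f-\min f$. Probability measures on compact Euclidean sets are compared in the 1-Wasserstein distance. Throughout, $n$ is large. Constants $C$ do not depend on $n$, the discount factor or the history.

### B. Model

There are $J\ge1$ sub-populations of $n$ players each. The state space $\mathcal X$ and action space $\mathcal U$ are finite, and $q=|\mathcal X|\ge2$. For sub-population $j$ at time $t$, let $d^j_t$ be the empirical distribution of states and $\mathfrak D^j_t$ that of state-action pairs. The *deep state* is $d_t=(d_t^j)_j$, and $\mathfrak D_t=(\mathfrak D_t^j)_j$.

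A player of sub-population $j$ who takes action $u$ in state $x$ pays $c^j(x,u,\mathfrak D_t)$ and moves to $y$ with probability $P^j(y|x,u)$, independently of the others. Initial states are independent with laws $P_X^j$. The discount factor is $\beta$, and $H=1/(1-\beta)$ is the effective horizon. The following assumption is always in force.

**Assumption 1.** There is $\rho>0$ such that all $P^j(y|x,u)$ and $P^j_X(y)$ are at least $\rho$. The costs lie in $[0,1]$ and are Lipschitz on $\mathcal P(\mathcal X\times\mathcal U)^J$.

Let $\mathcal G=\mathcal P(\mathcal U)^{\mathcal X}$ be the set of local laws, and let $\mathcal Z=\mathcal P(\mathcal X)^J\times\mathcal G^J$. For $z=(m,\gamma)\in\mathcal Z$, define
$$\mathfrak M^j(x,u)=m^j(x)\gamma^j(x)(u),\qquad p^j_x=\sum_u\gamma^j(x)(u)P^j(\cdot|x,u),$$
$$\hat f^j(z)=\sum_xm^j(x)p^j_x,\qquad \bar c^j(z)=\sum_{x,u}\mathfrak M^j(x,u)\,c^j(x,u,\mathfrak M).$$
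For $\mu\in\mathcal P(\mathcal Z)$, put $\bar c(\mu)=\int\bar c\,d\mu\in\mathbb R^J$.

### C. Admissible strategies

The public history is $h_t=d_{1:t}$. A *fair strategy* assigns local laws $\gamma_t=\psi(h_t)\in\mathcal G^J$ to every history. A player of sub-population $j$ in state $x$ then draws its action independently from $\gamma^j_t(x)$. Every public history has positive probability.

Against a fair strategy, a player faces a Markov decision process with state $(x,h)$, because this pair determines the state counts of the others. For an occupied state $x$, let $V^j(x,h)\in[0,H]$ be the discounted cost of following $\psi$. Let $Q^j(x,u,h)$ be the cost of playing $u$ once and then following $\psi$.

**Definition 1 (Deep Nash equilibrium).** A fair strategy is an *$\varepsilon$-DNE* if $V^j(x,h)\le Q^j(x,u,h)+\varepsilon$ for all $j,h,u$ and occupied $x$.

In an $\varepsilon$-DNE, no deviation after any history lowers the normalized cost $V^j/H$ by more than $\varepsilon$. The case $\varepsilon=0$ is the *exact* deep Nash equilibrium of [4]. A stationary exact DNE exists by Fink's argument [22]: apply Kakutani's theorem to the stationary best responses to stationary fair strategies.

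**Definition 2 (Outcome).** The outcome of a fair strategy is
$$\mu_n=(1-\beta)\sum_{t\ge1}\beta^{t-1}\operatorname{Law}(d_t,\gamma_t)\in\mathcal P(\mathcal Z).$$
A *limit outcome* is a limit point, as $n\to\infty$, of outcomes of $\varepsilon_n$-DNEs with $\varepsilon_n\to0$.

The vector of normalized expected costs is $\bar c(\mu_n)+O(n^{-1/2})$.

**Assumption 2.** The discount factor depends on $n$, and $\log H/\log n\to\alpha\in(0,\infty)$, where $2\alpha$ is not an integer.

**Problem 1.** Find conditions on the infinite-population model that every limit outcome satisfies.

**Problem 2.** Construct equilibria that attain the outcomes satisfying these conditions.

### D. Main contributions

1. Theorem 1 identifies the incentives that a function of the deep state can provide with a given order of variance.
2. Under Assumptions 1 and 2, Theorem 2 places all limit outcomes in a set $\mathcal L_\alpha$ that depends on $\alpha$ only through $\lfloor2\alpha\rfloor$.
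3. Theorem 3 proves the converse when $\alpha>1$ and $\bar c(\mathcal L_\alpha)$ has nonempty interior. Corollary 1 gives exact equilibria for separable costs and strictly enforced pure laws.
4. Theorem 4 shows that there is no step beyond $\alpha=q$, and none beyond $\alpha=3$ under rank conditions. Theorem 5 shows that all $q$ integer steps can occur for exact equilibria, and that half-integer steps can occur too.

## III. Incentives in the Finite-Population Game

Fix a fair strategy. For a history $h$ ending in $d$, define the common and relative values
$$W^j(h)=\sum_xd^j(x)V^j(x,h),\qquad \tilde V^j(x,h)=V^j(x,h)-W^j(h),$$
with $\tilde V^j=0$ at unoccupied states. Write $z=z(h)=(d,\psi(h))$, and let $h'=(h,d')$ be the next history. Averaging over the players gives
$$W(h)=\ell(h)+\beta\,\mathbb E[W(h')|h],\qquad \ell(h)=\bar c(z)+O(n^{-1/2}),\tag{1}$$
where $\ell^j$ is the expected average per-step cost of sub-population $j$.

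**Lemma 1.** We have $|\tilde V^j|\le\rho^{-2}$. If two fair strategies agree at $h$ and at all its extensions by fewer than $L$ steps, their relative values at $h$ differ by at most $2\rho^{-2}(1-\rho^2)^L$.

*Proof.* See Appendix A. ∎

Only the common value can therefore have large fluctuations. In the rest of this section, $d$ has full support and expectations are conditional on $h$.

A *tax* is a family $\tau=(\tau_x)_{x\in\mathcal X}$ of vectors in $\mathbb R^{\mathcal X}$, where $\tau_x(y)$ is charged for moving from $x$ to $y$. A single vector is regarded as a tax independent of $x$. A function $F(d')$ induces on sub-population $j$ the tax
$$(T^jF)_x(y)=\mathbb E[F(d')\mid Y_i=y],$$
where $Y_i$ is the next state of a member $i$ currently in state $x$. Note that $p^j_x\cdot(T^jF)_x=\mathbb EF$.

A polynomial $\Phi$ on $\mathbb R^{\mathcal X}$ defines the tax $\nabla^j\Phi=(\nabla\Phi(p^j_x))_x$. The distance from the polynomial taxes of degree $k$ is the seminorm
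$$[\tau]^j_k=\inf_{\deg\Phi\le k}\ \max_x\ \operatorname{osc}\big(\tau_x-\nabla\Phi(p^j_x)\big).$$

**Theorem 1.** Let $k\ge0$ be an integer.

(a) For every $F$,
$$[T^jF]^j_k\le C_k\,n^{-(k+1)/2}\sqrt{\operatorname{Var}F}.$$

(b) Let $S=n\,d'^{\,j}$. For every $\Phi$ of degree at most $k$, there is a function $F(S)$ with $\mathbb EF=0$ such that $(T^jF)_x-\nabla\Phi(p_x^j)$ is a constant vector for every $x$, and
$$|F(S)|\le C_\Phi\big(\sqrt n+\|S-\mathbb ES\|\big)^k.$$
In particular, $\operatorname{Var}F=O(n^k)$.

The constants are uniform in $z$, and $C_\Phi$ is bounded when the coefficients of $\Phi$ are bounded.

*Proof.* Omit the index $j$.

(a) Sub-populations move independently. Replacing $F$ by $\mathbb E[F|S]$ therefore preserves the tax, and it does not increase the variance.

Identify $v\in\mathbb R^{\mathcal X}$ with the linear form $\sum_yv(y)\zeta_y$ in indeterminates $\zeta$. The generating function of $S$ is $G=\prod_xp_x^{\,nd(x)}$. Define a linear functional on forms of degree $n$ by $\langle F,\zeta^S\rangle=F(S)$. For $v=\delta(y)-\delta(y')$,
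$$v\cdot(TF)_x=\langle F,vG/p_x\rangle.$$
Let $p_*$ be the transition law of a most populated state, which holds $N\ge n/q$ players. With $e=p_*-p_x$,
$$\frac1{p_x}=\sum_{l=1}^k\frac{e^{l-1}}{p_*^l}+\frac{e^k}{p_*^kp_x}.$$
Define
$$\Phi(p)=-\sum_{l=1}^k\frac1l\big\langle F,(p_*-p)^lG/p_*^l\big\rangle.$$
This polynomial has degree at most $k$ and does not depend on $x$. With $G'=Gp_*/p_x$, it satisfies
$$v\cdot\big((TF)_x-\nabla\Phi(p_x)\big)=\big\langle F,\,v\,e^k\,G'/p_*^{k+1}\big\rangle.\tag{2}$$

The polynomial $G'$ is the generating function of $S$ under the law $\mathbb P'$ in which one player in state $x$ uses $p_*$ instead of $p_x$. Thus $\mathbb P'\le\rho^{-1}\mathbb P$. For each set $I=\{i_0<\dots<i_k\}$ of players in the most populated state, put
$$\xi_I=\frac{v(Y_{i_0})}{p_*(Y_{i_0})}\prod_{l=1}^k\frac{e(Y_{i_l})}{p_*(Y_{i_l})}.$$
The factors are independent and centred under $\mathbb P'$. Hence the $\xi_I$ are centred, pairwise orthogonal, and bounded by $\rho^{-k-1}$. The right side of (2) equals $\mathbb E'[(F-\mathbb EF)\xi_I]$ for every $I$. Averaging over $I$ and applying Cauchy–Schwarz bounds its absolute value by
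$$\rho^{-k-3/2}\binom N{k+1}^{-1/2}\sqrt{\operatorname{Var}F}.$$

(b) For complex $s\in\mathbb C^{\mathcal X}$ near zero, let
$$F_s(S)=\prod_y(1+s_y)^{S(y)}\Big/\prod_x(1+p_x\cdot s)^{nd(x)}.$$
Then $\mathbb EF_s=1$ and $(TF_s)_x(y)=(1+s_y)/(1+p_x\cdot s)$. Up to a constant vector, this tax is the gradient of $p\mapsto\log(1+p\cdot s)$ at $p_x$.

For a multi-index $\nu\ne0$, the coefficient of $s^\nu$ in this logarithm is a nonzero multiple of $p^\nu$. The coefficient of $s^\nu$ in $F_s$ is therefore centred and implements that multiple of $p^\nu$.

Put $\Lambda=\sqrt n+\|S-\mathbb ES\|$. If $|s_y|\le1/(2\Lambda)$ for all $y$, then
$$|\log F_s|\le|s\cdot(S-\mathbb ES)|+2n/(2\Lambda)^2\le1.$$
Cauchy's estimate bounds the coefficient by $3(2\Lambda)^{\|\nu\|}$. Linear combinations give $F$, and Hoeffding's inequality gives the variance bound. ∎

For $z\in\mathcal Z$ and a tax $\tau$, define
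$$\hat Q^j(x,u;z,\tau)=c^j(x,u,\mathfrak M)+P^j(\cdot|x,u)\cdot\tau_x,$$
$$\hat V^j(x;z,\tau)=\sum_u\gamma^j(x)(u)\hat Q^j(x,u;z,\tau),$$
and the *regret*
$$R^j(z,\tau)=\max_{x,u}\big[\hat V^j(x;z,\tau)-\hat Q^j(x,u;z,\tau)\big].$$
Replacing $\tau$ by $\tau'$ changes the regret by at most $\max_x\operatorname{osc}(\tau_x-\tau'_x)$.

**Lemma 2.** Let $\tau^j(h)=T^jW^j(h,\cdot)$ and $a^j(h)=\mathbb E[\tilde V^j(\cdot,h')]$. Then
$$Q^j(x,u,h)=\hat Q^j\big(x,u;z,\beta(\tau^j+a^j)\big)+O(n^{-1/2}),\tag{3}$$
$$\operatorname{osc}\big(\tilde V^j(\cdot,h)-\hat V^j(\cdot;z,a^j)\big)=O(n^{-1/2}+H^{-1}).\tag{4}$$

*Proof.* The expected current cost of action $u$ is $c^j(x,u,\mathfrak M)+O(n^{-1/2})$. Given $Y_i=y$, the expected continuation cost is $\tau^j_x(y)+\mathbb E[\tilde V^j(y,h')|Y_i=y]$. By Lemma 1 and Theorem 1(a) with $k=0$, the last term is $a^j(y)+O(n^{-1/2})$. This proves (3). Averaging over $u$ proves (4), since $p^j_x\cdot\tau^j_x$ does not depend on $x$. ∎

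## IV. Polynomial Horizon

### A. Infinite population

For $k\ge1$, let
$$R^j_k(z)=\inf_{\deg\Phi\le k}R^j(z,\nabla^j\Phi),\qquad \mathcal S^j_k=\bigcap_{\varepsilon>0}\overline{\{z:R^j_k(z)\le\varepsilon\}}.$$
The compact set $\mathcal S^j_k$ consists of the behaviours that polynomial taxes of degree $k$ enforce with arbitrary accuracy.

**Definition 3 (Mean-field equilibrium of degree $\mathbf k$).** Let $\mathbf k=(k_1,\dots,k_J)$ be a vector of nonnegative integers. A measure $\mu\in\mathcal P(\mathcal Z)$ belongs to $\mathcal I(\mathbf k)$ if there are identically distributed random elements $(z,a)$ and $(z',a')$ of $\mathcal Z\times[-\rho^{-2},\rho^{-2}]^{Jq}$, with $z\sim\mu$, such that almost surely:

1. $m'=\hat f(z)$;
2. if $k_j\ge1$, then $z\in\mathcal S^j_{k_j}$;
3. if $k_j=0$, then $R^j(z,a^j)=0$ and $\operatorname{osc}\big(a^j-\mathbb E[\hat V^j(\cdot;z',a'^j)\mid z,a]\big)=0$.

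Condition 3 is the average-cost Bellman equation. Thus $\mathcal I(\mathbf 0)$ describes stationary mean-field equilibria with common randomization. All conditions are closed and linear in the joint law, as one sees by testing the conditional expectation against continuous functions of $(z,a)$. Hence $\mathcal I(\mathbf k)$ is compact and convex.

From now on, put
$$k=\lfloor\alpha\rfloor,\qquad\kappa=\lfloor2\alpha\rfloor-1.$$
For integers $0\le\iota<k$, let $\mathbf k^{j,\iota}$ have entry $\iota$ at $j$ and entry $\kappa-\iota$ elsewhere. Note that $\kappa-\iota\ge k$. Define
$$\mathcal L_\alpha=\Big\{\mu\in\mathcal I(k,\dots,k):\ \bar c^j(\mu)\in\bar c^j\big(\mathcal I(\mathbf k^{j,\iota})\big)\text{ for all }j\text{ and }0\le\iota<k\Big\}.\tag{5}$$
The first requirement restricts behaviour. The second confines the costs to a box. It arises because a sub-population near its extreme value can receive only weaker incentives, while the others can then receive stronger ones.

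**Remark 1.** For a single population, as in the basic model of [4], (5) reduces to
$$\mathcal L_\alpha=\{\mu\in\mathcal I(\lfloor\alpha\rfloor):\bar c(\mu)\in\bar c(\mathcal I(0))\},$$
since $\mathcal I(0)\subset\mathcal I(\iota)$. The degree then restricts behaviour, while the costs stay in the mean-field range. With two sub-populations, Section V shows that the costs themselves can jump.

### B. Solution of Problem 1

**Lemma 3.** Let $H\to\infty$, and take $\varepsilon_n$-DNEs with $\varepsilon_n\to0$. For each $n$, let $h$ be a random history with successor $h'$. Suppose that:

- the laws of $(z(h),a(h))$ and $(z(h'),a(h'))$ differ by $o(1)$ in total variation;
- $[\tau^j(h)]^j_{k_j}\to0$ in probability for each $j$.

Then every limit point of the law of $z(h)$ belongs to $\mathcal I(\mathbf k)$.

*Proof.* With probability tending to one, all entries of the deep state at $h'$, and hence at $h$, are at least $\rho/2$. Pass to a joint limit of the two pairs. Their limit laws agree, and the law of large numbers gives condition 1.

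By (3), $R^j(z,\beta(\tau^j+a^j))\to0$ in probability. If $k_j\ge1$, the vector $a^j$ can be absorbed into the linear part of a polynomial. Thus $R^j_{k_j}(z)\to0$, and the portmanteau theorem gives condition 2.

If $k_j=0$, then $R^j(z,a^j)\to0$. Moreover, (4) at $h'$ and the definition of $a^j$ give
$$\mathbb E\big[\varphi(z,a)\ v\cdot\big(a^j-\hat V^j(\cdot;z',a'^j)\big)\big]\to0$$
for continuous $\varphi$ and zero-sum $v$. This gives condition 3. ∎

**Theorem 2.** Under Assumptions 1 and 2, every limit outcome belongs to $\mathcal L_\alpha$.

*Proof.* Suppose $\mu_n\to\mu$ along a subsequence. Write $W_t=W(h_t)$ and $\ell_t=\ell(h_t)$, and let $\mathbb E_t,\operatorname{Var}_t$ be conditional on $h_t$.

*Step 1: the degree.* By (1),
$$\operatorname{Var}_tW^j_{t+1}\le\mathbb E_t(W^j_{t+1})^2-(W^j_t)^2+2H.$$
Since $0\le W^j_t\le H$, summation by parts gives
$$(1-\beta)\sum_t\beta^{t-1}\,\mathbb E\operatorname{Var}_tW^j_{t+1}\le3H=o(n^{k+1}).$$
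Choose $t$ with probability $(1-\beta)\beta^{t-1}$. Theorem 1(a) and Lemma 3, applied to $h_t$, give $\mu\in\mathcal I(k,\dots,k)$.

*Step 2: an extreme history.* Fix $j$, $0\le\iota<k$ and $\sigma\in\{-1,1\}$. Since $2\alpha<\kappa+2$, there is $s>0$ with
$$\alpha-s<\iota+1,\qquad\alpha+s<\kappa-\iota+1.\tag{6}$$
Put
$$\phi(h)=\sigma W^j(h)+n^{-s}|W(h)|^2/H,\qquad D=\sup\phi-\phi\in[0,CH].$$
Start from a history with $D\le1$, and follow the strategy for $L=\lceil\log n\rceil$ steps, numbered from zero.

The drift $b_t=\mathbb E_tW_{t+1}-W_t=(W_t/H-\ell_t)/\beta$ is bounded. With $\Sigma_t=\sum_l\operatorname{Var}_tW^l_{t+1}$,
$$\mathbb E_t\phi_{t+1}-\phi_t=\sigma b^j_t+n^{-s}\Sigma_t/H+O(n^{-s}).$$
The total increase of $\phi$ is at most one. Therefore
$$\mathbb ED_t\le1+Ct,\qquad\frac1L\sum_{t<L}\mathbb E\Sigma_t\le Cn^sH,\qquad\frac1L\sum_{t<L}\sigma\,\mathbb Eb^j_t\le o(1).\tag{7}$$

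*Step 3: incentives near this history.* Choose $t<L$ uniformly. For $l\ne j$, Theorem 1(a), (6) and (7) give $[\tau^l]^l_{\kappa-\iota}\to0$ in probability. For sub-population $j$, write
$$\sigma W^j_{t+1}=\sup\phi-D_{t+1}-n^{-s}|W_{t+1}|^2/H.$$
The last term is a $Cn^{-s}$-Lipschitz function of $W_{t+1}$. Its mean conditional variance is thus at most $Cn^{-s}H=o(n^{\iota+1})$, so Theorem 1(a) applies to it with degree $\iota$.

For the term $D_{t+1}$, let $\hat p_x(y)$ be the fraction of the members of sub-population $j$ in state $x$ who move to $y$. By exchangeability,
$$(T^jD_{t+1})_x(y)=\mathbb E_t[D_{t+1}\hat p_x(y)]/p^j_x(y).$$
With probability tending to one, all entries of $d_t$ are at least $\rho/2$. On this event, Hoeffding's inequality gives
$$\operatorname{osc}(T^jD_{t+1})_x\le Cn^{-1/4}\,\mathbb E_tD_{t+1}+CH\exp(-\rho\sqrt n).$$
The right side tends to zero in mean by (7). Hence $[\tau^j]^j_\iota\to0$ in probability. By Lemma 3, along a further subsequence the law of $z(h_t)$ converges to some $\nu\in\mathcal I(\mathbf k^{j,\iota})$.

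*Step 4: the cost.* The definition of $\phi$ gives
$$\sigma W^j_t\ge\sup_h\sigma W^j(h)-D_t-Jn^{-s}H.$$
Together with (1) and (7), this yields $\sigma\bar c^j(\nu)\ge\sigma\bar c^j(\mu)$. Both signs are allowed and $\mathcal I(\mathbf k^{j,\iota})$ is convex. Therefore $\bar c^j(\mu)\in\bar c^j(\mathcal I(\mathbf k^{j,\iota}))$. ∎

### C. Solution of Problem 2

An *$\varepsilon$-plan of degree $\mathbf k$* is a finite irreducible Markov chain $\pi$ whose nodes $\omega$ carry labels $(z_\omega,a_\omega)$ in the space of Definition 3, with $z_\omega=(m_\omega,\gamma_\omega)$. The labels must satisfy:

1. $\|m_{\omega'}-\hat f(z_\omega)\|\le\varepsilon$ whenever $\pi(\omega,\omega')>0$;
2. if $k_j\ge1$, then $R^j(z_\omega,\nabla^j\Phi^j_\omega)\le\varepsilon$ for some $\Phi^j_\omega$ of degree at most $k_j$;
3. if $k_j=0$, then $R^j(z_\omega,a^j_\omega)\le\varepsilon$ and
$$\operatorname{osc}\Big(a^j_\omega-\sum_{\omega'}\pi(\omega,\omega')\hat V^j(\cdot;z_{\omega'},a^j_{\omega'})\Big)\le\varepsilon.$$

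When $k_j=0$, put $\Phi^j_\omega(p)=a^j_\omega\cdot p$. The *law* of a plan is the stationary law of $z_\omega$. Its cost vector is denoted by $v_\pi$.

**Lemma 4.** Every $\mu\in\mathcal I(\mathbf k)$ is within $\varepsilon$ of the average of the laws of a finite list of $\varepsilon$-plans of degree $\mathbf k$.

*Proof.* See Appendix B. ∎

The next lemma allows the population to move from one plan to another using linear polynomials only.

**Lemma 5.** Let $(m,\gamma)\in\mathcal Z$, with $m$ of full support. There are $\gamma'\in\mathcal G^J$ and vectors $\tau^j$, bounded by a constant of the model, such that $\hat f(m,\gamma')=\hat f(m,\gamma)$ and $R^j((m,\gamma'),\tau^j)=0$ for all $j$.

*Proof.* See Appendix C. ∎

**Theorem 3.** Let Assumptions 1 and 2 hold with $\alpha>1$, and suppose that $\bar c(\mathcal L_\alpha)$ has nonempty interior in $\mathbb R^J$. Then the set of limit outcomes is exactly $\mathcal L_\alpha$. Each of its elements is attained along the full sequence of population sizes.

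*Proof.* One inclusion is Theorem 2. The construction for the other is in Appendix D. ∎

The construction gives exact equilibria when incentives are strict. Call the costs *separable* if $c^j(x,u,\mathfrak D)=\breve c^j(x,u)+\tilde c^j(\mathfrak D)$. For a pure profile $\gamma$, let $z_\gamma=(m_\gamma,\gamma)$, where $m_\gamma$ is its invariant distribution. Call $\gamma$ *strict of degree $\mathbf k$* if, for each $j$, there is a tax $\tau$ that makes the prescribed action the unique minimizer of $\hat Q^j(x,\cdot;z_\gamma,\tau)$ in every state, where:

- if $k_j\ge1$, then $\tau=\nabla^j\Phi$ with $\deg\Phi\le k_j$;
- if $k_j=0$, then $\tau$ is a vector with $\operatorname{osc}(\tau-\hat V^j(\cdot;z_\gamma,\tau))=0$.

Let $\mathcal I^{\rm s}(\mathbf k)\subset\mathcal I(\mathbf k)$ be the convex hull of the corresponding measures $\delta(z_\gamma)$. Define $\mathcal L^{\rm s}_\alpha$ by (5), with $\mathcal I^{\rm s}$ in place of $\mathcal I$.

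**Corollary 1.** Let Assumptions 1 and 2 hold with $\alpha>1$, and let the costs be separable. If $\bar c(\mathcal L^{\rm s}_\alpha)$ has nonempty interior, every element of $\mathcal L^{\rm s}_\alpha$ is a limit of outcomes of exact DNEs.

*Proof.* Run the construction of Appendix D with the finitely many one-node plans given by strict profiles. Treat the opening phase of each block like its closing phase. This is possible because separability makes differences of action values independent of $m$, so Lemma 5 is not needed. By (3) and (12), the true differences of action values are within $O(\varepsilon)$ of those in the plan. The latter have a positive margin independent of $\varepsilon$. For small $\varepsilon$ and large $n$, every prescribed action is therefore optimal. ∎

### D. Number of steps

**Theorem 4.** (a) For $l\ge q$, $\mathcal S^j_l=\mathcal S^j_q$. Consequently, $\mathcal L_\alpha$ is constant for $\alpha>q$.

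(b) Suppose that, for every $j$ and $x$, the vectors $P^j(\cdot|x,u)$, $u\in\mathcal U$, are linearly independent. Suppose also that each sub-population has a local law with a nonsingular transition matrix. Then $\mathcal S^j_3=\mathcal Z$, and $\mathcal L_\alpha$ is constant for $\alpha>3$.

*Proof.* (a) Let $v\cdot p$ separate the distinct points among the $p^j_x$. By Lagrange interpolation of the derivative, some polynomial in $v\cdot p$ of degree at most $q$ has gradient $v$ at a chosen point and zero at the others. Such vectors $v$ span $\mathbb R^{\mathcal X}$. Degree $q$ therefore realizes arbitrary gradients at these points, and $R^j_l=R^j_q$.

For $\alpha>q$, both $k$ and $\kappa-\iota$ are at least $q$. Since condition 3 of Definition 3 implies $z\in\mathcal S^j_1$, the constraint $\iota=0$ in (5) implies the other cost constraints. Thus (5) no longer depends on $\alpha$.

(b) The determinant of $(p^j_x)_x$ is a nonzero polynomial in $\gamma^j$, so it is nonzero on a dense subset of $\mathcal Z$. At such a point, choose linear forms $L_x$ with $L_x(p^j_{x'})=1$ if $x'=x$ and $0$ otherwise. By linear independence, some vector $\tau_x$ makes all actions in state $x$ equally costly. The cubic
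$$\Phi(p)=\sum_xL_x(p)^2\ \tau_x\cdot(p-p^j_x)$$
has gradient $\tau_x$ at $p^j_x$. Hence $R^j_3=0$ on a dense set. The last claim follows as in (a). ∎

Under the hypotheses of Theorems 3 and 4(b), every dynamically feasible outcome with costs in the box is thus a limit outcome once $\alpha>3$.

## V. Example

**Example 1.** Let $J=2$, $\mathcal X=\mathbb N_q$ and $\mathcal U=\{0,1\}$, where action 1 represents effort. Initial states are uniform. Both sub-populations have the dynamics
$$P(\cdot|x,u)=p\big(x+(-1)^xu/3\big),\qquad p(s)=\frac1q\mathbf 1+\frac{s}{4q^2}\big(\delta(1)-\delta(2)\big),$$
so one can take $\rho=1/(2q)$.

A sub-population provides $q$ services, and service $l$ requires effort in each of the states $1,\dots,l$. Its output is the Lipschitz function
$$\chi(\mathfrak M)=\sum_{l=1}^q\prod_{x=1}^l\frac{\mathfrak M(x,1)}{\max\{\mathfrak M(x,0)+\mathfrak M(x,1),\rho\}}.$$
For $\eta\in(0,1/2)$ and $\vartheta\in\{0,1/2\}$, let
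$$c^j(x,u,\mathfrak D)=\eta u-\vartheta\chi(\mathfrak D^j)-(1-\vartheta)\chi(\mathfrak D^{3-j}).$$
An affine rescaling puts these separable costs in $[0,1]$. The outputs are exchanged when $\vartheta=0$ and pooled when $\vartheta=1/2$. In the mean-field game, effort costs a player $\eta$ and brings it nothing. The unique mean-field equilibrium therefore has no effort and cost zero.

Call the negative of a normalized cost a *gain*. Let $G_n$ be the supremum, over exact DNEs, of the average gain of the two sub-populations.

**Theorem 5.** In Example 1, under Assumption 2,
$$G(\alpha)-\eta\le\liminf_nG_n\le\limsup_nG_n\le G(\alpha),$$
where
$$G(\alpha)=\begin{cases}\min\{\lfloor\alpha\rfloor,q\},&\vartheta=0,\\[2pt] \frac12\min\{(\lfloor2\alpha\rfloor-1)^+,q\},&\vartheta=1/2.\end{cases}$$
The upper bound also holds for $\varepsilon_n$-DNEs with $\varepsilon_n\to0$.

*Proof.* Write $\bar l=\min\{l,q\}$. As $\Phi$ ranges over the polynomials of degree at most $l\ge1$, the function $\varphi(s)=\frac d{ds}\Phi(p(s))$ ranges over those of degree at most $l-1$. Under the tax $\nabla^j\Phi$,
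$$\hat Q^j(x,1)-\hat Q^j(x,0)=\eta+\tfrac13(-1)^x\varphi(s_x),\qquad s_x=x+\tfrac13(-1)^x\gamma^j(x)(1).\tag{8}$$

*Upper bound.* Let $1\le l<q$, and suppose that $z\in\mathcal S^j_l$ gives effort positive probability in each of the states $1,\dots,l+1$. At nearby points with sufficiently small regret, (8) forces $(-1)^x\varphi(s_x)<0$ in these states. The $s_x$ are increasing, so $\varphi$ changes sign $l$ times. This is impossible. Hence degree $k_j\ge1$ allows output at most $\bar k_j$.

If $k_j=0$, condition 3 of Definition 3 gives
$$\hat V^j(x;z,a^j)=\text{const}+\min_u\{\eta u+P(\cdot|x,u)\cdot a^j\}.$$
The oscillation of this vector is at most $(1-\rho)\operatorname{osc}a^j$. Taking essential suprema in condition 3 shows that $a^j$ is a constant vector, so there is no effort.

Theorem 2 now gives the upper bound. When $\vartheta=0$ or $\alpha<1$, use the degree constraint in (5). Otherwise, use the cost constraint with $\iota=0$.

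*Lower bound.* The gain of every limit outcome is zero when $\alpha<1$, so let $\alpha>1$. Let $\gamma_0$ prescribe no effort. It is strict of every degree, with zero tax. For $l\ge1$, take
$$\varphi(s)=K\prod_{x=1}^{\bar l-1}\big(x+\tfrac12-s\big)$$
with $K$ large. Then (8) has a fixed nonzero sign for $s_x\in[x-\frac13,x+\frac13]$. It strictly enforces a pure law $\gamma_l$ with effort in states $1,\dots,\bar l$, and with no effort in state $\bar l+1$ if that state exists. This law has output $\bar l$ and mean effort cost $e_l\in(0,\eta]$. Put $e_0=0$.

The gain vectors of the four profiles in $\{\gamma_0,\gamma_k\}^2$ form the parallelogram spanned by $(\vartheta\bar k-e_k,(1-\vartheta)\bar k)$ and its mirror image. It is nondegenerate, since these two coordinates have nonzero sum and difference. Its interior contains $(g,g)$ for $0<g<\bar k-e_k$, and $\bar k\ge G(\alpha)$ because $\kappa\le2k$.

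The gains of sub-population $j$ over $\mathcal I^{\rm s}(\mathbf k^{j,\iota})$ include zero and
$$\vartheta\bar\iota+(1-\vartheta)\,\overline{\kappa-\iota}-e_\iota\ \ge\ G(\alpha)-\eta.$$
Thus $(-g,-g)$ is interior to $\bar c(\mathcal L^{\rm s}_\alpha)$ whenever $0<g<G(\alpha)-\eta$. Corollary 1 completes the proof. ∎

## VI. Conclusions

For finite-state games with decoupled, fully supported dynamics and Lipschitz costs, the limits of approximate deep Nash equilibria at horizon $n^{\alpha+o(1)}$ were characterized for $\alpha>1$ with $2\alpha$ not an integer, under a full-dimension condition. The limit set is a step function of $\alpha$. The bound of $q$ integer steps is attained by exact equilibria of a game with a unique mean-field equilibrium.

The constructed strategies depend on the public history, and they are shown to be exact only in the setting of Corollary 1. The critical exponents, coupled dynamics, and attainability by Markov strategies remain open.

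## Appendix A. Proof of Lemma 1

Take two players $i,i'$ of sub-population $j$. Exchanging their next states preserves $d'$ and multiplies the probability of a realization by at least $\rho^2$. Hence
$$\mathbb P(Y_i=y\mid h')\ge\rho^2\,\mathbb P(Y_{i'}=y\mid h'),$$
so these conditional laws differ by at most $1-\rho^2$ in total variation. With oscillations taken over occupied states, it follows that
$$\operatorname{osc}V^j(\cdot,h)\le1+(1-\rho^2)\sup_{h'}\operatorname{osc}V^j(\cdot,h').$$
The values are bounded, so all these oscillations are at most $\rho^{-2}$.

The difference of two value functions satisfies the same inequality without the term 1 wherever the strategies agree. Iterating $L$ times proves the second claim. ∎

## Appendix B. Proof of Lemma 4

Partition the range of $(z,a)$ into finitely many cells of small diameter, and discard the null cells. Let $\pi$ be the conditional law of the cell of $(z',a')$ given the cell of $(z,a)$. Label each cell by one of its points that satisfies condition 2 and the regret part of condition 3 in Definition 3. Uniform continuity, together with averaging the conditional expectation over each cell, gives plan conditions 1 and 3 with arbitrarily small error.

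For each $j$ with $k_j\ge1$, there are points arbitrarily close to the label at which $R^j_{k_j}$ is arbitrarily small. Replace the component $\gamma^j$ of the label by that of such a point. All other components enter $R^j_{k_j}$ only through the Lipschitz cost, so these replacements can be made simultaneously. This gives plan condition 2 and preserves the others.

The cell probabilities form a positive stationary law of $\pi$. The chain therefore splits into closed irreducible classes, each of which is a plan. Approximate their weights by rationals and repeat the plans accordingly. ∎

## Appendix C. Proof of Lemma 5

Let $\mathcal K^j$ be the polytope of state-action distributions $\mathfrak N$ with state marginal $m^j$ and
$$\sum_{x,u}\mathfrak N(x,u)P^j(\cdot|x,u)=\hat f^j(m,\gamma).$$
By Kakutani's theorem, there is $\mathfrak M'\in\prod_j\mathcal K^j$ such that each $\mathfrak M'^j$ minimizes $\sum_{x,u}\mathfrak N(x,u)c^j(x,u,\mathfrak M')$ over $\mathcal K^j$. Let $\gamma'$ be its local laws.

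Linear programming duality gives multipliers $\tau^j$ for the displayed constraint, and complementary slackness gives zero regret. After deleting redundant constraints, a basic optimal dual solution can be chosen. Such solutions are uniformly bounded, because the constraint matrix is fixed and the costs lie in $[0,1]$. ∎

## Appendix D. Proof of Theorem 3

By convexity, the measures $\mu\in\mathcal L_\alpha$ for which $v=\bar c(\mu)$ is interior to $\bar c(\mathcal L_\alpha)$ are dense. Fix one, and choose $r>0$ with $v+[-5r,5r]^J\subset\bar c(\mathcal L_\alpha)$.

For small $\varepsilon$ and all large $n$, we construct an $O(\varepsilon)$-DNE whose outcome is within $O(\sqrt\varepsilon)$ of $\mu$. A diagonal argument then proves the theorem. Constants in $O(\varepsilon)$ and $O(\sqrt\varepsilon)$ are independent of $\varepsilon$. All other asymptotic notation refers to $n\to\infty$ with $\varepsilon$ fixed, uniformly over histories.

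### Step 1: plans and parameters

Apply Lemma 4 to $\mu$ with degree $(k,\dots,k)$, and call the resulting list the *target plans*. Apply it also to measures in $\mathcal I(k,\dots,k)$ whose costs are the vertices of the above cube, and to measures in $\mathcal I(\mathbf k^{j,\iota})$ with $j$-th cost $v^j\pm5r$. For small $\varepsilon$, this gives a finite family of *corrective plans* with two properties:

- For every $\lambda\in\mathbb R^J$, some plan of degree $(k,\dots,k)$ satisfies $\lambda\cdot(v_\pi-v)\ge4r\|\lambda\|$.
- For every $j$, $\iota<k$ and sign $\sigma$, some plan of degree $\mathbf k^{j,\iota}$ satisfies $\sigma(v^j_\pi-v^j)\ge4r$.

For each plan, fix an initial node and a solution of the Poisson equation
$$g_\omega=\bar c(z_\omega)-v_\pi+\sum_{\omega'}\pi(\omega,\omega')g_{\omega'}.$$
Choose $L_0$ with $(1-\rho)^{L_0}\le\varepsilon$, and put
$$\theta=\frac{2\alpha-\lfloor2\alpha\rfloor}4,\qquad L=\lceil n^{(1+\theta)/2}\rceil,\qquad M=\log^2n,\qquad\Psi(A)=\sum_l\cosh(MA^l).$$
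Then $\alpha\ge k+2\theta$ and $1\le k\le\kappa=2\alpha-1-4\theta$.

### Step 2: local laws

Write $z_t=(d_t,\gamma_t)$. Call a transition *typical* if $\|d_{t+1}-\hat f(z_t)\|\le n^{-1/2}\log n$. By Hoeffding's inequality, the probability of an atypical transition decays faster than every power of $n$. After such a transition, or if $d_1$ lacks full support, the players revert permanently to a fixed stationary exact DNE. The rest of the construction concerns histories before reversion, where $d_t$ has full support.

Divide time into blocks of length $L$. Each block uses one plan, started at its initial node. Within the block, the next node $\omega_{t+1}$ is read from $d_{t+1}$ as follows. By the Berry–Esseen theorem, every atom of the conditional law of $d_{t+1}$ has mass $O(n^{-1/2})$. Its typical values can therefore be assigned to the successors $\omega'$ of $\omega_t$ so that these have probabilities $\pi(\omega_t,\omega')+o(1)$.

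The first $L_0$ steps of a block are its *opening phase*, the last $L_0$ its *closing phase*, and the others its *main phase*. In the opening phase, use the laws given by Lemma 5 for $(d_t,\gamma_{\omega_t})$. Afterwards, use $\gamma_{\omega_t}$. Since $\hat f(\cdot,\gamma)$ contracts by the factor $1-\rho$, throughout the block
$$\|d_{t+1}-m_{\omega_{t+1}}\|\le(1-\rho)\|d_t-m_{\omega_t}\|+\varepsilon+o(1).$$
Thus $\|z_t-z_{\omega_t}\|=O(\varepsilon)$ after the opening phase.

### Step 3: selection of plans

An account $A_t\in\mathbb R^J$, with $A_1=0$, will record the difference between the promised normalized cost and $v$. The first block uses a target plan. At the start of each block, the current account $A$ selects the plan of the *next* block.

If $\|A\|_\infty\le r$, select the next target plan in cyclic order.

Otherwise, let $j$ and $j'$ index the largest and second largest $|A^l|$. Define $s\ge0$ and $\iota$ by
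$$n^{-s}=\frac{\cosh(MA^{j'})}{\cosh(MA^j)},\qquad\iota=\max\{0,\lfloor\alpha-s-\theta\rfloor\}.$$
For $J=1$, set $s=\infty$ and $\iota=0$.

- If $\iota=k$, select a corrective plan of degree $(k,\dots,k)$ for $\lambda=\nabla\Psi(A)$.
- If $\iota<k$, select one of degree $\mathbf k^{j,\iota}$ for the sign of $A^j$. In this case $s>\alpha-k-\theta\ge\theta$, so the other coordinates of $\nabla\Psi(A)$ are negligible relative to the $j$-th.

In both cases,
$$\nabla\Psi(A)\cdot(v_\pi-v)\ge(4r-o(1))\|\nabla\Psi(A)\|.\tag{9}$$
All degrees of the selected plan are at most $\kappa$. Using $\iota>\alpha-s-\theta-1$, we also have
$$k_j=0\ \text{ or }\ k_j\le\alpha-s-\theta,\qquad k_l\le\alpha+s-\theta\quad(l\ne j).\tag{10}$$

Plans are selected one block ahead. At time $t$, the local laws for at least $L$ further steps are therefore already determined along every continuation. Complete them arbitrarily to a strategy, and let $\hat a^l_t$ be its vector $a^l(h_t)$. By Lemma 1, the strategy eventually constructed satisfies $a^l(h_t)=\hat a^l_t+o(1)$. Thus $\hat a_t$ can be used to update the account without circularity.

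### Step 4: the account

Let $\Phi^l_t$ be the linear polynomial given by Lemma 5 in the opening phase, and $\Phi^l_{\omega_t}$ afterwards. Let $F^l_t(d^l_{t+1})$ implement
$$p\mapsto\Phi^l_t(p)/\beta-\hat a^l_t\cdot p$$
as in Theorem 1(b). There is one exception: set $F^l_t=0$ in the main phase if $k_l=0$. On typical transitions, a polynomial of degree $i$ gives $|F^l_t|\le n^{i/2+o(1)}$.

Let $\mathbf e_l$ be the coordinate vectors of $\mathbb R^J$, and put $\Delta_t=\sum_lF^l_t\mathbf w_l$. By default, $\mathbf w_l=\mathbf e_l$. In the main and closing phases of a corrective block, the sub-populations of positive degree instead use
$$\mathbf w_l=\mathbf e_l-\frac{\lambda^l}{\lambda^j}\mathbf e_j\quad(l\ne j),\qquad\mathbf w_j=\mathbf e_j-\frac{\lambda^j}{\lambda^{j'}}\mathbf e_{j'},$$
where $\lambda=\nabla\Psi(A_t)$ and $j,j'$ are the indices from the selection of that block. We call these terms *tangential*, since they are orthogonal to $\lambda$. Step 5 shows that their denominators are nonzero.

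After a typical transition, set
$$A_{t+1}=A_t+(b_t+\Delta_t)/H.$$
Define $\hat W(h_t)=H(v+A_t)+g_{\omega_t}$ before reversion. After reversion, let $\hat W$ be the common value of the stationary DNE. Choose $b_t$, as a function of $h_t$, so that
$$\hat W(h_t)=\ell(h_t)+\beta\,\mathbb E_t\hat W(h_{t+1}).$$
This equation is affine in $b_t$ with coefficient $1-o(1)$, so it has a unique solution.

The vector $\Delta_t$ is centred. Under the bounds of Step 5, it is polynomially bounded on all transitions, so atypical transitions contribute $o(1)$. As long as $\|A_t\|_\infty\le2r$, we obtain
$$b_t=v+A_t+g_{\omega_t}-\ell(h_t)-\mathbb E_t[g_{\omega_{t+1}};\text{typical}]+o(1).$$
Hence $b_t=O(1)$. In the main phase, the Poisson equation gives
$$b_t=A_t+v-v_\pi+O(\varepsilon).\tag{11}$$

### Step 5: the account stays bounded

We prove by induction on time that $\|A_t\|_\infty\le2r$ and that every increment of $A$ has norm at most $n^{-1/2-3\theta/4}$.

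Under this hypothesis, $A$ moves by $o(1/M)$ over two blocks. Between the selection and the use of a plan, each $\cosh(MA^l)$ therefore changes by a factor $1+o(1)$, and (9) remains valid at $A_t$.

In a corrective block, $\cosh(MA^j_t)$ exceeds every fixed power of $n$. Therefore
$$\|\lambda\|=(1-o(1))M\Psi(A_t),\qquad|\lambda^l/\lambda^j|\le Cn^{-s}\quad(l\ne j).$$
If $k_j\ge1$, then $s\le\alpha$ by (10). Thus $\cosh(MA^{j'}_t)\to\infty$, and $|\lambda^j/\lambda^{j'}|\le Cn^s$.

We have $\kappa/2\le\alpha-\frac12-\theta$. If $k_j\ge1$, (10) also gives $s+k_j/2\le\alpha-\frac12-\theta$. In all blocks and phases, it follows that
$$|\Delta_t|/H\le n^{-1/2-\theta+o(1)}.$$
This proves the increment bound.

Next consider the tangential terms, and weight the square of coordinate $i$ by $\cosh(MA^i_t)/\Psi(A_t)$. The term with $l\ne j$ has weighted squared norm at most $n^{k_l-s+o(1)}$. The term with $l=j$, if present, has weighted squared norm at most $n^{k_j+s+o(1)}$. By (10), both are at most $n^{\alpha-\theta+o(1)}$.

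In the main phase of a corrective block, all nonzero terms are tangential. Taylor's formula gives
$$\frac{\Psi(A_{t+1})-\Psi(A_t)}{\Psi(A_t)}\le\frac{\lambda\cdot b_t}{H\,\Psi(A_t)}+\frac{M^2n^{\alpha-\theta+o(1)}}{H^2}.$$
By (9) and (11), $\lambda\cdot b_t\le(-2r+O(\varepsilon))\|\lambda\|$. The last term above is $o(M/H)$. For small $\varepsilon$, each main step thus decreases $\log\Psi$ by at least $rM/H$.

In the other $2L_0$ steps, the tangential terms obey the same second-order bound. The remaining terms implement linear polynomials and have size at most $n^{1/2+o(1)}$. Since $\log\Psi$ is $M$-Lipschitz in the maximum norm, each such step increases it by at most $Mn^{1/2+o(1)}/H$. As $L\ge n^{(1+\theta)/2}$, the function $\Psi$ decreases over every complete corrective block.

During a target block, $\|A_t\|_\infty\le r+o(1)$ by the selection rule. Every run of corrective blocks follows a target block, and $M^{-1}\log\Psi(A)=\|A\|_\infty+O(1/M)$. Hence $\|A_t\|_\infty\le r+o(1)$ during such runs too. This closes the induction.

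### Step 6: incentives

The function $\hat W$ is bounded and satisfies the recursion in (1) at every history. Therefore $\hat W=W$.

On typical transitions, $W^l(h_{t+1})$ is the sum of a constant, $F^l_t$, functions of the deep states of other sub-populations, and $g^l_{\omega_{t+1}}$. By independence, the functions of other sub-populations induce a constant tax. By Theorem 1(a) with degree zero, the bounded term $g^l$ induces a tax of oscillation $o(1)$. Atypical transitions contribute $o(1)$, since conditioning on one player's next state multiplies probabilities by at most $1/\rho$. Whenever $F^l_t$ is given by Theorem 1(b), it follows that
$$\max_x\operatorname{osc}\Big(\beta\big(\tau^l_x(h_t)+a^l(h_t)\big)-\nabla\Phi^l_t(p^l_x)\Big)=O(\varepsilon).\tag{12}$$

It remains to prove (12) in the main phase when $k_l=0$. There $\operatorname{osc}\tau^l_x=o(1)$. Fix the history at the start of the block, and let $E_t$ be the supremum of $\operatorname{osc}(a^l(h_t)-a^l_{\omega_t})$ over its typical continuations to time $t$. After the opening phase, (4) and plan condition 3 give
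$$E_t\le(1-\rho)E_{t+1}+O(\varepsilon)$$
whenever $t+1$ is in the same block. Also, $E_t\le4\rho^{-2}$. At least $L_0$ steps of the block follow each main step, so $E_t=O(\varepsilon)$ in the main phase. This proves (12) in the remaining case.

Now combine (3) and (12) with Lemma 5 in the opening phase, and with the plan conditions afterwards. The regret is $O(\varepsilon)$ at every history before reversion, and it is zero after reversion. The strategy is an $O(\varepsilon)$-DNE.

### Step 7: the outcome

Put $T=\frac12\log(1/\varepsilon)$. Stop at time $\lceil TH\rceil$, at reversion, or when $\|A_t\|_\infty>r$, whichever comes first. Until then, only target plans are used.

By Theorem 1(b), the $\Delta_t$ are martingale differences with conditional variance $O(n^k)$. Since $n^k=o(H)$, Doob's inequality shows that their stopped partial sums are uniformly $o(H)$ in probability.

The average of $v_\pi-v$ over a cycle of target plans is $O(\varepsilon)$. A cycle has length $o(H)$, and the opening and closing phases occupy a vanishing fraction of it. By (11) and Gronwall's inequality, with probability tending to one,
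$$\|A_t\|_\infty\le O(\varepsilon)\,T\exp(T)+o(1)<r$$
up to the stopping time, provided $\varepsilon$ is small. Reversion before time $\lceil TH\rceil$ has probability $o(1)$. With probability tending to one, the target plans are therefore used cyclically until that time.

Within a block, the expected node frequencies converge to the stationary law of the plan, because every limit point is invariant under the irreducible matrix $\pi$. Discount weights are asymptotically constant over a cycle, and $\|z_t-z_{\omega_t}\|=O(\varepsilon)$ outside opening phases. Finally, the times after $\lceil TH\rceil$ have total weight at most $\exp(-T)=\sqrt\varepsilon$. The outcome is therefore within $O(\sqrt\varepsilon)$ of $\mu$. ∎
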